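# The optimal constant in forward–reverse estimation of transition densities

Claude

*Autonomous unpublished manuscript*

We determine how accurately the transition density of a diffusion between two fixed states can be estimated from $N$ forward and $N$ weighted reverse trajectories, when the estimator sees these data but not the coefficients. The diffusion is uniformly elliptic, its diffusion matrix is Lipschitz in space, and the forward and reverse systems have bounded coefficients. The local asymptotic minimax mean square error is $D^*/N$, where $D^*$ is the squared norm of the divergence-free part of an explicit vector field. It is attained in every dimension without further smoothness. The constant $D^*$ is strictly smaller than that of Milstein, Schoenmakers and Spokoiny for every meeting time, and the gain can be arbitrarily large. Locally uniform root-$N$ accuracy is impossible without the weights. Near Brownian motion in dimension $d>8$, it is also impossible from observations at a single meeting time.

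*Keywords:* asymptotic efficiency; control variates; forward and reverse diffusion; minimax lower bound; transition density

## 1. Introduction

Let $X$ be the diffusion in $\mathbb R^d$ given by

$$dX=a(s,X)\,ds+\sigma(s,X)\,dW,\qquad X_0=x,\quad 0\le s\le T,\tag{1.1}$$

with $b=\sigma\sigma^{\mathrm T}$ and transition density $p(s,z,t,z')$. The quantity of interest is $p=p(0,x,T,y)$ for a fixed state $y$. Write

$$r_s(z)=p(0,x,s,z),\qquad u_s(z)=p(s,z,T,y),$$

so that $p=\int r_su_s$ for $0<s<T$.

Milstein, Schoenmakers and Spokoiny (2004), cited below as MSS, use a reverse diffusion $Y$, run from $(T,y)$ towards time $0$. It carries a weight $\mathcal Y$ such that the weighted density of $Y_s$ is $u_s$. They estimate $\int r_{t^*}u_{t^*}$ at a meeting time $t^*$ from $N$ forward and $N$ reverse trajectories. For $d<4$ their kernel estimator has mean square error $(D(t^*)+o(1))/N$, where

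$$D(t^*)=\operatorname{var}u_{t^*}(X_{t^*})+\operatorname{var}\big(r_{t^*}(Y_{t^*})\mathcal Y_{t^*}\big).\tag{1.2}$$

In higher dimensions their root-$N$ results require a number of derivatives that grows with $d$. They suggest reducing the constant by tuning $t^*$ (MSS, Remark 6.4).

The method has since been extended to Markov chains (Milstein *et al.* 2007), conditional diffusions (Bayer and Schoenmakers 2014) and Schrödinger bridges (Belomestny and Schoenmakers 2025). Estimation from forward trajectories alone is studied by Comte and Marie (2024). Representations that evaluate the coefficients directly, as in Bally and Kohatsu-Higa (2015), use information of a different kind. To our knowledge, the best accuracy obtainable from forward and reverse trajectories has not been determined.

We show that the optimal constant is

$$D^*=\sup_{\operatorname{div}h=0}\ \frac{\big(\int_0^T\!\int r\,h\cdot\nabla u\,dz\,ds\big)^2}{\int_0^T\!\int (r+q)\,h^{\mathrm T}b^{-1}h\,dz\,ds},\tag{1.3}$$

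where $q_s$ is the unweighted density of $Y_s$. The constraint has a simple origin. The weights record the divergence of a perturbation $h$ of the drift without noise, so only divergence-free perturbations are hard to detect.

The main work is to attain (1.3) without smoothness. We replace the single projection at $t^*$ by a fixed number of projections at nearby times, each correcting the error of the previous one. The transition matrices needed for this are recovered from the same $N$ reverse trajectories. Three families of control variates then bring the variance down to $D^*$.

Several ingredients have precedents. Repeated local projection underlies the low-rank approximation of Green's functions with rough coefficients (Bebendorf and Hackbusch 2003; Boullé *et al.* 2022). Our matrix formula resembles those of Hsu *et al.* (2012), and our reweighting is a form of calibration (Deville and Särndal 1992). Gaining efficiency from constraints is classical; see Bickel *et al.* (1991) for known marginals and Greenwood and Wefelmeyer (1999) for reversibility.

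Section 2 gives the assumptions and Section 3 studies $D^*$. The lower bounds are proved in Section 4, and Section 5 contains examples. In Sections 6 and 7 we construct the estimator and its control variates, and in Section 8 we prove optimality. Trajectories are taken to be exact throughout. We need much less smoothness than MSS, but unlike them we require bounded coefficients.

## 2. Forward and reverse systems with bounded coefficients

Let $a,b$ be Borel functions, with $b$ symmetric and positive definite. With spatial derivatives understood as distributions, put

$$\tilde a^i=\sum_j\partial_jb^{ij}-a^i,\qquad c=\frac12\sum_{i,j}\partial_i\partial_jb^{ij}-\sum_i\partial_ia^i .$$

Fix $d,T,x,y$ and $\Lambda>1$. Let $\Theta$ be the set of pairs $\theta=(a,b)$ such that

$$\max\{\|a\|_\infty,\ \|b\|_\infty,\ \|b^{-1}\|_\infty,\ \|\nabla b\|_\infty,\ \|c\|_\infty\}<\Lambda ,$$

where matrices carry the operator norm. Neighbourhoods in $\Theta$ refer to the supremum norms of $a,b,\nabla b,c$.

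We index the reverse process by the forward clock. Thus $s\mapsto Y_{T-s}$ starts at $y$ and has drift $\tilde a(T-s,\cdot)$ and diffusion matrix $b(T-s,\cdot)$. Both martingale problems are well posed (Stroock and Varadhan 1979, Chapter 7). The weights are

$$\mathcal Y_{s,t}=\exp\int_s^tc(v,Y_v)\,dv,\qquad \mathcal Y_s=\mathcal Y_{s,T}.$$

An *estimator* is a measurable function of $N$ independent copies of $(X_s,Y_s,\mathcal Y_s)_{0\le s\le T}$, with $X$ independent of $Y$.

Let $M,\tilde M$ be the martingale parts of $X,Y$. Integrals against $\tilde M$ are Itô integrals in the direction in which $Y$ runs. Put $P_{s,t}f(z)=\int p(s,z,t,z')f(z')\,dz'$, and let $P^*_{s,t}$ be its adjoint. We use the following known facts, in which $C$ and $\nu\in(0,1)$ depend only on $d,T,\Lambda$.

*Gaussian and Hölder bounds* (Aronson and Serrin 1967; Aronson 1968). With $\tau=t-s$,

$$C^{-1}\tau^{-d/2}e^{-C|z-z'|^2/\tau}\le p(s,z,t,z')\le C\tau^{-d/2}e^{-|z-z'|^2/(C\tau)}.\tag{2.1}$$

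If $|z-z_1|+|z'-z_1'|\le\rho\le\sqrt\tau$, then

$$|p(s,z,t,z')-p(s,z_1,t,z_1')|\le C(\rho/\sqrt\tau)^\nu\,\tau^{-d/2}e^{-|z-z'|^2/(C\tau)}.\tag{2.2}$$

The same bounds hold for the transition density of $Y$.

*Duality* (MSS, Theorem 3.1). For bounded $g$ and $s<t$,

$$\mathrm E\big[g(Y_s)\mathcal Y_{s,t}\mid Y_v,\ v\ge t\big]=P^*_{s,t}g(Y_t).\tag{2.3}$$

In particular, $\mathrm E\,g(Y_s)\mathcal Y_s=\int gu_s$ and $P^*_{s,t}1=1+O(t-s)$. On compact subintervals of $(0,T)$, the functions $r,u,q$ are bounded and Hölder continuous, with exponent $\nu$ in space and $\nu/2$ in time, uniformly in $\theta$.

*Itô's formula* (Krylov 1980, Section 2.10; Krylov 2007). The functions $r,u$ solve the Kolmogorov equations in $W^{1,2}_{k,\mathrm{loc}}$ for every finite $k$. Hence their spatial gradients are continuous and Itô's formula applies to them. It gives

$$u_s(X_s)=p+\int_0^s\nabla u\cdot dM,\qquad r_s(Y_s)\mathcal Y_s=p+\int_s^T\mathcal Y\,\nabla r\cdot d\tilde M.\tag{2.4}$$

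**Remark 2.1.** These facts pass from smooth coefficients to $\Theta$ by mollifying $(a,b)$, which also mollifies $\tilde a$ and $c$. Indeed, the approximating laws are tight. The upper bound (2.1) allows bounded coefficients inside time integrals to be replaced by continuous ones, with uniformly small mean error. By well-posedness, $X$ and $(Y,\mathcal Y)$ therefore converge in law. By (2.2), the transition densities converge locally uniformly in space. The same argument applies to any convergent sequence in $\Theta$.

## 3. Two expressions for the optimal constant

Put $w=r+q$, $|V|_b^2=V^{\mathrm T}bV$ and $\|h\|_w^2=\iint w\,h^{\mathrm T}b^{-1}h$. Double integrals extend over $(0,T)\times\mathbb R^d$.

For $d\ge2$, let $\mathcal S$ consist of the smooth divergence-free fields with compact support in this set. For $d=1$, let $\mathcal S=C_c^\infty(0,T)$, regarded as fields constant in space. We define $D^*=D^*(\theta)$ by (1.3), with $h$ ranging over $\mathcal S\setminus\{0\}$.

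Our estimator will lead to the supremum over all divergence-free fields of finite norm. Compactly supported solenoidal fields are not always dense among all solenoidal fields (compare Heywood 1976), so we must prove that the two suprema agree.

**Lemma 3.1.** *For $0<s<T$ and $n\ge1$ there is a constant $C$ such that, for all $z,z'$,*

$$w_s(z')\le C\big(w_s(z)+|z-z'|^n\big).$$

*Proof.* We treat $r$; the proof for $q$ is the same. Fix $z$. Let $\mu(\rho)$ be the supremum of $r_v(z')$ over $|z'-z|\le\rho$ and $\max(s-\rho^2,s/2)\le v\le s$. It is bounded uniformly in $\rho$ and $z$.

Let $\rho\le\sqrt s/2$, and write $r_v(z')$ by the Chapman–Kolmogorov equation from time $s-2\rho^2$. Fix $j\ge2$. On the ball of radius $2^j\rho$ about $z$, (2.1) bounds the kernel leading to $(v,z')$ by $C_j$ times the kernel leading to $(s,z)$. Splitting the complement into dyadic annuli gives

$$\mu(\rho)\le C_j\,r_s(z)+C\sum_{i>j}e^{-4^i/C}\mu(2^i\rho).$$

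Choose $j$ so that $C\sum_{i>j}2^{in}e^{-4^i/C}\le1/2$. The finite number $S=\sup_\rho\mu(\rho)/(r_s(z)+\rho^n)$ then satisfies $S\le\max(C_j+S/2,\,C')$, where $C'$ accounts for $\rho>\sqrt s/2$. Hence $S$ is bounded independently of $z$. □

**Lemma 3.2.** *The set $\mathcal S$ is dense in $\{h:\|h\|_w<\infty,\ \operatorname{div}h=0\}$.*

*Proof.* For $d=1$ this is the density of $C_c^\infty(0,T)$ in $L_2(0,T)$. Let $d\ge2$, and let $h$ be divergence-free and orthogonal to $\mathcal S$. For almost every $s$ the field $w_sb^{-1}h_s$ is curl-free. It therefore equals $\nabla\phi$ for some $\phi\in H^1_{\mathrm{loc}}$ with $\int|\nabla\phi|^2/w_s<\infty$. Fix such an $s$. It suffices to prove $\int h_s\cdot\nabla\phi=0$.

For a unit lattice cube $Q$ with centre $z_Q$, (2.1) gives $\int_Q|\nabla\phi|^2\le Ce^{-c_0|z_Q|^2}$ with $c_0>0$. By Poincaré's inequality, the differences between the means of $\phi$ on adjacent cubes also have Gaussian decay. Since $d\ge2$, these means have a single limit at infinity, which we subtract from $\phi$. Summing along an outward chain of cubes yields

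$$\int_Q\phi^2\le Ce^{-c_1|z_Q|^2},\qquad c_1>0.\tag{3.1}$$

Fix $\varepsilon>0$ and put $\psi=\operatorname{sign}(\phi)(|\phi|-\varepsilon)_+$. Divide each $Q$ into equal subcubes of side $\rho_Q\asymp e^{-c_1|z_Q|^2/(2d)}$. By (3.1), for all but finitely many $Q$, the function $\psi$ vanishes on at least half of every subcube. On such a subcube, Poincaré's inequality gives $\int\psi^2\le C\int|\nabla\psi|^2$.

For $n$ large enough, the lower bound (2.1) gives $\rho_Q^n\le Cw_s$ on $Q$. By Lemma 3.1, $w_s$ then varies by a bounded factor on each subcube. Consequently $\int\psi^2/w_s<\infty$.

We may now multiply $\psi$ by expanding cut-off functions and use $\operatorname{div}h_s=0$ to obtain $\int h_s\cdot\nabla\psi=0$. Finally, $\nabla\psi=1_{\{|\phi|>\varepsilon\}}\nabla\phi$ tends to $\nabla\phi$ in $L_2(1/w_s)$ as $\varepsilon\downarrow0$. □

For $t^*\in(0,T)$, define the flux $J=r\nabla u$ for $s<t^*$ and $J=-u\nabla r$ for $s>t^*$.

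**Theorem 3.1.** *For every $\theta\in\Theta$ and $t^*\in(0,T)$,*

$$D^*=\sup_{\substack{\operatorname{div}h=0\\ \|h\|_w\le1}}\Big(\iint J\cdot h\Big)^2=\inf_{\phi\in C_c^\infty}\iint\frac{|J-\nabla\phi|_b^2}{r+q}\ <\ D(t^*).\tag{3.2}$$

*Proof.* We have $\mathrm E(\mathcal Y_s\mid Y_s)=(u_s/q_s)(Y_s)$. By (2.4) and Jensen's inequality,

$$D(t^*)\ge\int_0^{t^*}\!\!\int r|\nabla u|_b^2+\int_{t^*}^T\!\int\frac{u^2}{q}|\nabla r|_b^2>\iint\frac{|J|_b^2}{w}.$$

The last inequality is strict because $r<w$ and $u_s$ is never constant. In particular, $h\mapsto\iint J\cdot h$ is continuous for $\|\cdot\|_w$ and is represented by $bJ/w$.

For $h\in\mathcal S$ we have $\int h\cdot\nabla(ru)\,dz=0$, so $\iint J\cdot h=\iint r\,h\cdot\nabla u$. Lemma 3.2 gives the first equality. The second holds because the divergence-free fields form the orthogonal complement of $\{b\nabla\phi/w:\phi\in C_c^\infty\}$. Taking $\phi=0$ finishes the proof. □

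## 4. Lower bounds

**Theorem 4.1.** *For every $\theta\in\Theta$ and every neighbourhood $\mathcal U$ of $\theta$,*

$$\liminf_{N\to\infty}\ \inf_{\hat p}\ \sup_{\theta'\in\mathcal U}N\,\mathrm E_{\theta'}\big(\hat p-p(\theta')\big)^2\ge D^*(\theta).$$

*Proof.* Take $h\in\mathcal S\setminus\{0\}$ and $\theta_\tau=(a+\tau h,b)$, which lies in $\mathcal U$ for small $|\tau|$. The reverse drift becomes $\tilde a-\tau h$, and $c$ is unchanged. Thus $\mathcal Y$ is the same function of $Y$ for all $\tau$.

By Girsanov's theorem the family is smooth in $\tau$. Its score for one copy at $\tau=0$ is

$$\int_0^T h^{\mathrm T}b^{-1}dM-\int_0^T h^{\mathrm T}b^{-1}d\tilde M .$$

The Fisher information $\mathcal I(\tau)$ is continuous, and $\mathcal I(0)=\|h\|_w^2$.

Let $h$ vanish after time $t<T$. Then $u_t$ does not depend on $\tau$, and $p(\theta_\tau)=\mathrm E_\tau u_t(X_t)$. By Girsanov's theorem and (2.4), this has a continuous derivative $\dot p$ with $\dot p(0)=\iint r\,h\cdot\nabla u$.

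Let $\pi$ be a smooth prior density with finite Fisher information, supported near $0$. The van Trees inequality (Gill and Levit 1995) states that

$$\int\mathrm E_\tau\big(\hat p-p(\theta_\tau)\big)^2\pi(\tau)\,d\tau\ge\frac{(\int\dot p\,\pi)^2}{N\int\mathcal I\pi+\int(\pi')^2/\pi}.$$

Multiply by $N$ and let $N\to\infty$. Then shrink the support of $\pi$ and take the supremum over $h$. □

The next two results show that the weights and the observations at several times are both needed.

**Proposition 4.1.** *For estimators that use $X$ and $Y$ but not $\mathcal Y$, the lower limit in Theorem 4.1 is infinite.*

*Proof.* The preceding argument now applies to every smooth compactly supported $h$. It gives the bound $\iint r^2|\nabla u|_b^2/w$.

At time $T-\tau$, with $\tau$ small, consider the ball $B$ of radius $K\sqrt\tau$ about $y$. By (2.1), $u\ge c_0\tau^{-d/2}$ within distance $\sqrt\tau$ of $y$. For a large fixed $K$, we also have $u\le c_0\tau^{-d/2}/2$ beyond distance $K\sqrt\tau/2$. Poincaré's inequality gives $\int_B|\nabla u|^2\ge C^{-1}\tau^{-1-d/2}$. On $B$ we have $r\ge C^{-1}$ and $w\le C\tau^{-d/2}$. The spatial integral is therefore at least $1/(C\tau)$, which is not integrable at $0$. □

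**Proposition 4.2.** *Let $d>8$, fix $t^*\in(0,T)$, and let $\mathcal U$ be a neighbourhood of Brownian motion in $\Theta$. For large $N$, every estimator based on the copies of $(X_{t^*},Y_{t^*},\mathcal Y_{t^*})$ has maximal mean square error over $\mathcal U$ at least $C^{-1}N^{-16/(8+d)}$.*

*Proof.* We realize the random perturbation argument of Bickel and Ritov (1988) by diffusions. Let $r^0,q^0$ be the Brownian densities. In a cube at positive distance from $x$ and $y$, take of order $\rho^{-d}$ disjoint subcubes $z_j+(0,\rho)^d$. Fix a field $\Psi_0\in C_c^\infty((0,1)^d)$ whose divergence is not identically zero. For independent uniform signs $\omega_j$, put

$$\Psi=\varepsilon\rho^3\sum_j\omega_j\Psi_0\big((z-z_j)/\rho\big),\qquad\psi=\operatorname{div}\Psi .$$

Let $\eta(s)$ be smooth, zero for $s\le t^*/2$ and equal to $1$ at $t^*$. For $s\le t^*$ set $r=r^0+\eta\psi$, $G=\nabla r$ and $F=2\eta'\Psi-\eta\nabla\psi$. On the support of $F$, $|G|$ is bounded below. Define there

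$$b=I+\frac{FG^{\mathrm T}+GF^{\mathrm T}}{|G|^2}-\frac{(F\cdot G)\,GG^{\mathrm T}}{|G|^4},$$

and put $b=I$ elsewhere and $a^i=\frac12\sum_j\partial_jb^{ij}$.

Then $(b-I)\nabla r=F$, so $\partial_sr=\frac12\operatorname{div}(b\nabla r)$ and $r$ is the forward density. Moreover $c=0$, $\tilde a=a$ and $\|b-I\|_\infty+\|\nabla b\|_\infty\le C\varepsilon$. The same construction after $t^*$, run backwards, gives $q_{t^*}=q^0_{t^*}\pm\psi$. For a small fixed $\varepsilon$, all these systems lie in $\mathcal U$ and have $\mathcal Y\equiv1$.

The value of $p$ differs from the Brownian one by

$$\pm\int\psi^2+\int\psi\,(q^0_{t^*}\pm r^0_{t^*}).$$

The first integral is deterministic and of order $\rho^4$. The second is centred, with variance $O(\rho^{4+d})=o(\rho^8)$.

For either sign, average the likelihood ratio of the data, relative to the Brownian case, over $\omega$. The second moment of this average is at most

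$$\prod_j\cosh(CN\rho^{4+d})\le\exp(CN^2\rho^{8+d}).$$

Take $\rho$ to be a small multiple of $N^{-2/(8+d)}$. The two mixtures are then within total variation distance $1/2$. Under one of them, any estimator errs by at least $\frac12\int\psi^2$ with probability at least $1/4-o(1)$. □

## 5. Explicit analysis of the constant in examples

For $d=1$, optimizing over functions of time in (1.3) gives

$$D^*=\int_0^T\frac{\big(\int r_s\,\partial_zu_s\,dz\big)^2}{\int(r_s+q_s)\,b^{-1}\,dz}\,ds.\tag{5.1}$$

For $d\ge2$, we have $D^*=0$ exactly when $r\nabla u$ is curl-free, that is, when $\nabla r$ and $\nabla u$ are linearly dependent everywhere.

Consider Brownian motion with $T=1$ and $R=|x-y|$. Gaussian integration yields

$$D(t^*)/p^2=k(t^*)+k(1-t^*)-2,\qquad k(t)=(1-t^2)^{-d/2}e^{R^2t/(1+t)}.$$

Since $k$ is increasing and $k\ge1$,

$$\inf_{t^*}D(t^*)\ge p^2\big((4/3)^{d/2}e^{R^2/3}-1\big).$$

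For $d=1$ we have $\int r_s\,\partial_zu_s=\partial_xp=(y-x)p$, so (5.1) becomes

$$D^*=\tfrac12R^2p^2 .$$

The optimal relative variance is thus quadratic in $R$, whereas every meeting time gives a relative variance exponential in $R^2$. The value $R^2p^2/2$ is also the Cramér–Rao bound when the drift is known to be constant.

For $d\ge2$, the two gradients are parallel to $z-x$ and $z-y$. Hence $D^*>0$ if $x\ne y$, and $D^*=0$ if $x=y$.

## 6. Projection at several times

The idea of this section is as follows. When a function is replaced by its cell averages, the error has mean zero on each cell. The diffusion damps such an error quickly. We can then project what remains, and repeat. Each repetition gains a power of the cell size, so a coarse grid suffices in any dimension.

From now on $N$ is large. Put

$$\delta=\frac1{\lceil N^{1/(40d)}\rceil},\qquad\kappa=\delta^{\nu/2},\qquad L=\kappa^{-1/4},\qquad m=\lceil80d/\nu\rceil+1,$$

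so that $\kappa^{m-1}\le1/N$. Constants may depend on $m$ and on fixed times and test functions, but not on $N$ or $\theta$.

Let $B_k=[-n-k,n+k]^d$, where $n=O(\log N)$ is a positive integer. The *cells* are the cubes of the grid $\delta\mathbb Z^d$. The operator $\Pi_k$ averages over each cell in $B_k$ and gives zero outside $B_k$. Let $\mathcal V$ be the space of tuples $f=(f_1,\dots,f_m)$ with $f_k=\Pi_kf_k$. It carries the supremum norm and the scalar product $\langle f,g\rangle=\sum_k\int f_kg_k$.

Suppose that we are given:

- operators $K_1,\dots,K_m$, each of the form $P_{v,v+\delta}$ or $P^*_{v,v+\delta}$;
- functions $U_m$ and $H$ bounded by $C$, with $H=0$ outside $B_0$;
- functions $e_k$ with $1/L\le e_k\le C$ and $e_k\le2\Pi_ke_k$ on $B_k$.

Write $K_{kl}=K_{k+1}\cdots K_l$, $K_{kk}=I$, $U_k=K_{km}U_m$ and $H_k=K^*_{0k}H$. The target is $\int HU_0$. Define $\alpha,\gamma\in\mathcal V$ and a triangular operator $A$ on $\mathcal V$ by

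$$\alpha_k=\Pi_k(e_kH_k),\qquad\gamma_k=\Pi_kU_k,\qquad(Af)_k=\Pi_k\sum_{l\ge k}K_{kl}(e_lf_l).$$

**Lemma 6.1.** *We have $\|A^{-1}\|\le CL$. The vectors $f=A^{-1}\gamma$ and $g=(A^*)^{-1}\alpha$ satisfy*

$$\Big|\langle\alpha,f\rangle-\int HU_0\Big|\le C/N,\tag{6.1}$$

$$f_m=\Pi_mU_m/\Pi_me_m\ \text{ on }B_m,\qquad\|e_kf_k\|_\infty\le C\kappa\quad(k<m),\tag{6.2}$$

$$\|g_1-H_1\|_\infty\le C\kappa,\qquad\|g_k\|_\infty\le C\kappa\quad(k>1).\tag{6.3}$$

*Proof.* The $k$th diagonal block of $A$ is multiplication by $\Pi_ke_k$. For any $f\in\mathcal V$, back substitution gives $\|e_kf_k\|_\infty\le C\|Af\|$. This proves the bound on $A^{-1}$ and the formula for $f_m$.

Put $\rho_k=U_k-\sum_{l\ge k}K_{kl}(e_lf_l)$. Then $\|\rho_k\|_\infty\le C$ and $\Pi_k\rho_k=0$. On each cell of $B_k$, subtract from the kernel of $K_k$ its value at the centre. Using (2.2) there and (2.1) outside $B_k$, we get

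$$\sup_{B_{k-1}}|K_k\rho_k|\le C\kappa\sup_{B_k}|\rho_k|+Ce^{-1/(C\delta)}.\tag{6.4}$$

For $k<m$,

$$\rho_k=K_{k+1}\rho_{k+1}-e_kf_k,\qquad(\Pi_ke_k)f_k=\Pi_kK_{k+1}\rho_{k+1}.$$

Downward induction gives $|\rho_k|+|e_kf_k|\le C\kappa^{m-k}$ on $B_k$, which proves (6.2). The left side of (6.1) equals $|\int HK_1\rho_1|$. By (6.4), this is at most $C|B_0|\kappa^m\le C/N$.

Next put $\rho'_l=H_l-\sum_{k\le l}K^*_{kl}g_k$. The equation $A^*g=\alpha$ says that $\Pi_l(e_l\rho'_l)=0$. Hence $g_1$ is a weighted cell average of $H_1$. By (2.1) and (2.2), $H_1$ oscillates by at most $C\kappa$ on a cell and is at most $C\kappa$ in modulus outside $B_1$. Thus $\|\rho'_1\|_\infty\le C\kappa$. For $l>1$, $g_l$ is a weighted cell average of $K_l^*\rho'_{l-1}$, and $\rho'_l=K_l^*\rho'_{l-1}-g_l$. Induction gives (6.3). □

We write $\xi\prec\varepsilon_N$, or $\xi=O_\prec(\varepsilon_N)$, if $\mathrm P(|\xi|>N^\beta\varepsilon_N)=O(N^{-k})$ for all $\beta,k>0$, uniformly in $\theta$ and in any indices. Such bounds persist under maxima over polynomially many indices. The *entries* of $\alpha,\gamma,A$ are their scalar products with indicators of single cells.

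**Lemma 6.2.** *Suppose that the entries of $\alpha,\gamma,A$ are estimated with errors $\prec LN^{-1/2}$. Then*

$$\langle\hat\alpha,\hat A^{-1}\hat\gamma\rangle-\int HU_0=\langle\hat\alpha-\alpha,f\rangle+\langle g,\hat\gamma-\gamma\rangle-\langle g,(\hat A-A)f\rangle+O_\prec(N^{-3/4}).\tag{6.5}$$

*Proof.* The volume of $B_m$ is at most a power of $\log N$. So the norm errors of $\hat\alpha,\hat\gamma,\hat A,\hat A^*$ are $\prec\eta:=L\delta^{-2d}N^{-1/2}$. Since $L\eta$ decays polynomially, $\hat A$ is invertible outside an event of superpolynomially small probability, and $\|\hat A^{-1}\|\prec L$. For $\hat f=\hat A^{-1}\hat\gamma$ we obtain $\|\hat f-f\|\prec L^2\eta$. Now use the identity

$$\langle\hat\alpha,\hat f\rangle=\langle\hat\alpha,f\rangle+\langle g,\hat\gamma-\hat Af\rangle+\langle\hat\alpha-\hat A^*g,\hat f-f\rangle .$$

Its last term is $\prec L^2\eta^2=L^4\delta^{-4d}/N\le N^{-3/4}$. Together with (6.1), this proves (6.5). □

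## 7. A forward–reverse estimator and its control variates

Let $\mathrm E_N$ denote the sample mean and put $\mathrm G_N=\mathrm E_N-\mathrm E$. We write $\xi\simeq\xi'$ if $\xi-\xi'\prec\kappa^{1/2}N^{-1/2}$. Since $L^2\kappa=\kappa^{1/2}$, Bernstein's inequality gives, for a functional $\xi$ of one copy,

$$|\xi|\le CL\ \text{ and }\ \xi\prec L^2\kappa\quad\Longrightarrow\quad\mathrm G_N\xi\simeq0.\tag{7.1}$$

Call $H$ *regular* if $|H|\le C$ and $|H(z)-H(z')|\le C(|z-z'|^\nu+\kappa)$. Over times of order $\delta$, the operators $P$ and $P^*$ change a regular function by $O(\kappa)$. Over such times the trajectories move by $O_\prec(\sqrt\delta)$, and the weights change by $O(\delta)$.

Each statistic below involves at most two fixed times in $(0,T)$. Let $t^\circ$ be the later one, and take

$$n=\big\lfloor\sqrt{\varepsilon_0(T-t^\circ)\log N}\big\rfloor .$$

By (2.1), we can fix $\varepsilon_0=\varepsilon_0(d,T,\Lambda)$ so small that, for large $N$,

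$$q_v\ge1/L\quad\text{on }B_{2m}\text{ for all }v\le t^\circ+m\delta.\tag{7.2}$$

Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B_{-1}$ and to $0$ outside $B_0$.

### 7.1. Reweighting the reverse trajectories

Let $t\le t^\circ$ be bounded away from $0$. Let $\Phi$ be a functional of $(Y_v,\mathcal Y_{v,t})_{v\le t}$ that is bounded by $C$ and vanishes unless $Y_t\in B_m$. Put $H(z)=\mathrm E(\Phi\mid Y_t=z)$. For $U=1$ or $U=u$, both of which solve the backward equation, we estimate

$$I_U(\Phi)=\int HU_t .$$

Apply Section 6 with the cubes $B_m,\dots,B_{2m}$ in place of $B_0,\dots,B_m$, and with

$$t_k=t+k\delta,\qquad K_k=P_{t_{k-1},t_k},\qquad e_k=q_{t_k},\qquad U_k=U_{t_k}.$$

The conditions on $e_k$ follow from (7.2) and the Hölder continuity of $q$. By (2.3), for all $f,g\in\mathcal V$,

$$\langle\alpha,f\rangle=\mathrm E\sum_l\Phi\,\mathcal Y_{t,t_l}f_l(Y_{t_l}),\qquad\langle g,Af\rangle=\mathrm E\sum_{k\le l}g_k(Y_{t_k})\mathcal Y_{t_k,t_l}f_l(Y_{t_l}).$$

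The vector $\gamma$ is known if $U=1$. If $U=u$, then $\langle g,\gamma\rangle=\mathrm E\sum_kg_k(Y_{t_k})\mathcal Y_{t_k}$.

Replace $\mathrm E$ by $\mathrm E_N$ in these formulas and set $\hat I_U(\Phi)=\langle\hat\alpha,\hat A^{-1}\hat\gamma\rangle$. For a given $t$, this estimator is linear in $\Phi$.

**Lemma 7.1.** *We have $\hat I_U(\Phi)-I_U(\Phi)\prec LN^{-1/2}$. If $H$ is regular, then*

$$\hat I_U(\Phi)-I_U(\Phi)\simeq\mathrm G_N\Big[\frac{U_t}{q_t}(Y_t)\big(\Phi-H(Y_t)\big)+1_{\{U=u\}}H(Y_t)\mathcal Y_t\Big].\tag{7.3}$$

*Proof.* The estimated entries are means of bounded variables, so Lemma 6.2 applies. The linear part of (6.5) is $\mathrm G_N\zeta$, where

$$\zeta=\sum_l\Phi\,\mathcal Y_{t,t_l}f_l(Y_{t_l})-\sum_{k\le l}g_k(Y_{t_k})\mathcal Y_{t_k,t_l}f_l(Y_{t_l})+1_{\{U=u\}}\sum_kg_k(Y_{t_k})\mathcal Y_{t_k}.$$

Since $|\zeta|\le CL$, the first assertion follows.

If $H$ is regular, (6.2) and (6.3) give

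$$\zeta=f_m(Y_{t_m})\big(\Phi-H(Y_t)\big)+1_{\{U=u\}}H(Y_t)\mathcal Y_t+O_\prec(L\kappa).$$

The factor $\Phi-H(Y_t)$ vanishes unless $Y_t\in B_m$. In that case $f_m(Y_{t_m})=(U_t/q_t)(Y_t)+O_\prec(L^2\kappa)$, by (6.2), (7.2) and Hölder continuity. Now apply (7.1). □

### 7.2. Joining the forward trajectories

For $s<t$ define the centred increments

$$\Delta_{s,t}\psi=\psi(X_t)-P_{s,t}\psi(X_s),\qquad\tilde\Delta_{s,t}\phi=\phi(Y_s)\mathcal Y_{s,t}-P^*_{s,t}\phi(Y_t).$$

We estimate $\int r_sH$ in two cases:

$$\text{(a)}\ \ H=\chi u_s;\qquad\text{(b)}\ \ H=\phi\,P_{s,t}\psi,\ \text{ with fixed }\phi,\psi\in C_c^\infty(\mathbb R^d).$$

In both cases $H$ is regular and vanishes outside $B_0$. Apply Section 6 with

$$s_k=s-k\delta,\qquad K_k=P^*_{s_k,s_{k-1}},\qquad e_k=1,\qquad U_k=r_{s_k}.$$

Although $H$ is unknown, all entries can be estimated. Let $Q,Q'$ be cells.

- The entries of $\gamma$ are $\mathrm P(X_{s_k}\in Q)$.
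- The diagonal blocks of $A$ are identities. For $k<l$ its entries are $I_1\big(1_{Q'}(Y_{s_l})\mathcal Y_{s_l,s_k}1_Q(Y_{s_k})\big)$, taken at time $s_k$.
- In case (a), the entries of $\alpha$ are $\mathrm E\,1_Q(Y_{s_l})\chi(Y_s)\mathcal Y_{s_l}$.
- In case (b), they are $I_1\big(1_Q(Y_{s_l})\phi(Y_s)\psi(Y_t)\mathcal Y_{s_l,t}\big)$, taken at time $t$.

Estimate these by sample means or by $\hat I_1$, and put $\hat R(H)=\langle\hat\alpha,\hat A^{-1}\hat\gamma\rangle$.

**Lemma 7.2.** *We have $\hat R(H)-\int r_sH\simeq\mathrm G_N[H(X_s)+\zeta]$, where*

$$\zeta=(\chi r_s)(Y_s)\mathcal Y_s\ \text{ in case (a)},\qquad\zeta=\frac{\psi}{q_t}(Y_t)\,\tilde\Delta_{s,t}(r_s\phi)\ \text{ in case (b)}.$$

*Proof.* Lemma 7.1 verifies the hypothesis of Lemma 6.2. By Lemma 6.1, $g_1=H+O(\kappa)$ and $f_m=r_s1_{B_m}+O(\kappa)$, while all other components of $f,g$ are $O(\kappa)$. We examine the three linear terms of (6.5).

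First, by (7.1),

$$\langle g,\hat\gamma-\gamma\rangle=\mathrm G_N\sum_kg_k(X_{s_k})\simeq\mathrm G_NH(X_s).$$

Second, $\langle g,(\hat A-A)f\rangle$ is the sum over $k<l$ of the errors of $\hat I_1$ at

$$\Phi_{kl}=f_l(Y_{s_l})\mathcal Y_{s_l,s_k}g_k(Y_{s_k}).$$

If $(k,l)\ne(1,m)$, then $|\Phi_{kl}|\le C\kappa$, and by linearity the error is $\prec L\kappa N^{-1/2}$. The conditional mean of $\Phi_{1m}$ given $Y_{s_1}$ is the regular function $Hr_s+O(\kappa)$. Also $\Phi_{1m}=(Hr_s)(Y_{s_1})+O_\prec(\kappa)$. By (7.3) and (7.1), the whole term is $\simeq0$.

Third, in case (a),

$$\langle\hat\alpha-\alpha,f\rangle=\mathrm G_N\sum_lf_l(Y_{s_l})\chi(Y_s)\mathcal Y_{s_l}\simeq\mathrm G_N\zeta .$$

In case (b), this term is the error of $\hat I_1$ at

$$\sum_lf_l(Y_{s_l})\phi(Y_s)\psi(Y_t)\mathcal Y_{s_l,t}=(r_s\phi)(Y_s)\psi(Y_t)\mathcal Y_{s,t}+O_\prec(\kappa).$$

Its conditional mean given $Y_t$ is $\psi P^*_{s,t}(r_s\phi)+O(\kappa)$, which is regular. Again (7.3) and (7.1) give the assertion. □

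### 7.3. Control variates

Fix a small $\varepsilon_1=\varepsilon_1(d,T,\Lambda)$, specified in the next proof, and a time $t^*>0$ with $t^*\le\varepsilon_1(T-t^*)$. Our initial estimator and its influence function are

$$\hat p_0=\hat R(\chi u_{t^*}),\qquad\iota_0=u_{t^*}(X_{t^*})+r_{t^*}(Y_{t^*})\mathcal Y_{t^*}-2p .$$

For $0<s<t<T$ with $t-s\le\varepsilon_1(T-t)$, and $\phi,\psi\in C_c^\infty(\mathbb R^d)$, define

$$\begin{aligned}
Z^{(1)}&=\mathrm E_N[\phi(X_s)\psi(X_t)]-\hat R(\phi P_{s,t}\psi),\\
Z^{(2)}&=\mathrm E_N[\phi(Y_s)\psi(Y_t)\mathcal Y_s]-\hat I_u\big(\phi(Y_s)\psi(Y_t)\mathcal Y_{s,t}\big),\\
Z^{(3)}&=\hat I_1\big(\phi(Y_s)\chi(Y_t)\mathcal Y_{s,t}\big)-\textstyle\int\phi .
\end{aligned}$$

These statistics test, respectively, the duality of $X$ and $Y$, the Markov property of $Y$, and conservation of mass. Their influence functions are the centred variables

$$\begin{aligned}
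\iota^{(1)}&=\phi(X_s)\Delta_{s,t}\psi-(\psi/q_t)(Y_t)\,\tilde\Delta_{s,t}(r_s\phi),\\
\iota^{(2)}&=\big(\mathcal Y_t-(u_t/q_t)(Y_t)\big)\,\psi(Y_t)\,\tilde\Delta_{s,t}\phi,\\
\iota^{(3)}&=\tilde\Delta_{s,t}\phi\,/\,q_t(Y_t).
\end{aligned}$$

Each of $\hat p_0$ and $Z^{(i)}$ is set to zero if it is undefined or exceeds $N$ in modulus.

**Lemma 7.3.** *Each influence function has a fourth moment bounded on $\Theta$. Uniformly on $\Theta$,*

$$N\,\mathrm E(\hat p_0-p-\mathrm E_N\iota_0)^2\to0,\qquad N\,\mathrm E(Z^{(i)}-\mathrm E_N\iota^{(i)})^2\to0 .$$

*Proof.* If $\varepsilon_1$ is small compared with $\varepsilon_0$, then (2.1) gives

$$\int r_{t^*}\chi u_{t^*}=p+O(1/N),\qquad\int\phi\,P_{s,t}\chi=\int\phi+O(1/N).$$

Lemmas 7.1 and 7.2 now give the expansions in the sense of $\simeq$, with extra factors $\chi$ in $\iota_0$ and $\iota^{(3)}$. Both sides are bounded by $CN$. The exceptional events are therefore negligible in mean square.

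All influence functions except $\iota^{(3)}$ are bounded. For the latter, let $S$ be the support of $\phi$ and $s\le v<t$. By (2.1), if $\varepsilon_1$ is small enough,

$$q_t(z)^{-3}\,\mathrm P(Y_v\in S\mid Y_t=z)\le Ce^{-|z|^2/C}.\tag{7.4}$$

This bounds $\mathrm E(\iota^{(3)})^4$. Since $n\to\infty$, removing the factors $\chi$ changes the influence functions by $o(1)$ in $L_2$, uniformly on $\Theta$. □

Thus $\hat p_0$ already has mean square error $(D(t^*)+o(1))/N$ in every dimension.

## 8. Attainment of the optimal constant

Let $s,t$ range over admissible rational times. Let $\phi,\psi$ range over a countable set $\mathcal D\subset C_c^\infty(\mathbb R^d)$ such that every function in $C_c^1$ is a $C^1$ limit of members of $\mathcal D$ supported in a common compact set. Enumerate the resulting control variates as $Z_1,Z_2,\dots$, with influence functions $\iota_1,\iota_2,\dots$. Put

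$$V_\ell(\theta)=\min_{\beta\in\mathbb R^\ell,\ |\beta|\le\ell}\operatorname{var}\Big(\iota_0-\sum_{j\le\ell}\beta_j\iota_j\Big).$$

**Lemma 8.1.** *The functions $V_\ell$ are continuous on $\Theta$ and non-increasing in $\ell$. Their limit is at most $D^*$.*

*Proof.* Monotonicity is clear. Along a convergent sequence in $\Theta$, the vector $(\iota_0,\dots,\iota_\ell)$ converges in law by Remark 2.1. Its fourth moments are bounded, so its covariance matrix converges. This proves continuity.

Fix $\theta$. We claim that, for rational $0<s<t<T$ and $\phi,\psi\in\mathcal D$, the closed span of $\iota_1,\iota_2,\dots$ contains

$$\int_s^t\phi\nabla\psi\cdot dM-\int_s^t\frac\psi q\nabla(r\phi)\cdot d\tilde M,\tag{8.1}$$

$$\int_s^t\Big(\mathcal Y-\frac uq\Big)\psi\nabla\phi\cdot d\tilde M,\tag{8.2}$$

$$\int_s^t\frac1q\nabla\phi\cdot d\tilde M.\tag{8.3}$$

Divide $[s,t]$ into equal intervals $[v,v']$ of length $\eta$, and sum the influence functions of one type over them. By Itô's formula, the increments $\Delta_{v,v'}\psi$, $\tilde\Delta_{v,v'}\phi$ and $\tilde\Delta_{v,v'}(r_v\phi)$ equal

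$$\int_v^{v'}\nabla\psi\cdot dM,\qquad\int_v^{v'}\mathcal Y_{\cdot,v'}\nabla\phi\cdot d\tilde M,\qquad\int_v^{v'}\mathcal Y_{\cdot,v'}\nabla(r\phi)\cdot d\tilde M,$$

up to conditionally centred time integrals. The integrands of these time integrals are bounded and vanish when the trajectory is outside a compact set. For the third increment, this follows from (2.4) and the continuity of $\nabla r$.

After multiplication by their prefactors, the centred time integrals are martingale differences of $L_2$ norm $O(\eta)$; for $\iota^{(3)}$ we use (7.4). Their sums are therefore $O(\sqrt\eta)$ in $L_2$. The integrands of the remaining stochastic integrals converge pointwise and have bounded fourth moments. Letting $\eta\to0$ proves the claim.

Let $\Xi$ be the residual of $\iota_0$ after projection onto the closed span of (8.1)–(8.3). By (2.4), all these variables are sums of stochastic integrals. Hence

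$$\Xi=\int_0^TF^{\mathrm T}b^{-1}dM-\int_0^T\tilde F^{\mathrm T}b^{-1}d\tilde M,$$

with $F$ predictable for $X$ and $\tilde F$ predictable for $Y$. Set

$$h_s(z)=\mathrm E(F_s\mid X_s=z),\qquad\tilde h_s(z)=\mathrm E(\tilde F_s\mid Y_s=z).$$

The orthogonality relations hold on all rational time intervals, and so their time integrands vanish almost everywhere. Orthogonality to (8.3) gives $\operatorname{div}\tilde h=0$. Orthogonality to (8.1) then gives

$$0=\int r\phi\,\nabla\psi\cdot h+\int\psi\,\nabla(r\phi)\cdot\tilde h=\int r\phi\,\nabla\psi\cdot(h-\tilde h),$$

so $h=\tilde h$. Orthogonality to (8.2) gives

$$\mathrm E(\mathcal Y_s\tilde F_s\mid Y_s)=(u_sh_s/q_s)(Y_s).$$

By Jensen's inequality, $\|h\|_w^2\le\mathrm E\,\Xi^2$. Using (2.4) and Theorem 3.1, we obtain

$$\begin{aligned}
\mathrm E\,\Xi^2=\mathrm E\,\iota_0\Xi&=\mathrm E\int_0^{t^*}\nabla u\cdot F\,ds-\mathrm E\int_{t^*}^T\mathcal Y\,\nabla r\cdot\tilde F\,ds\\
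&=\iint J\cdot h\le\sqrt{D^*\,\mathrm E\,\Xi^2}.
\end{aligned}$$

Hence $\lim_\ell V_\ell\le\mathrm E\,\Xi^2\le D^*$. □

Lemmas 7.3 and 8.1 lead to the main result.

**Theorem 8.1.** *For every $d\ge1$ there are estimators $\hat p_N$, depending only on the data and on $d,T,x,y,\Lambda$, such that*

$$\sup_N\ \sup_{\theta\in\Theta}N\,\mathrm E_\theta\big(\hat p_N-p(\theta)\big)^2<\infty$$

*and, for every $\theta\in\Theta$,*

$$\inf_{\mathcal U}\ \limsup_{N\to\infty}\ \sup_{\theta'\in\mathcal U}N\,\mathrm E_{\theta'}\big(\hat p_N-p(\theta')\big)^2=D^*(\theta),\tag{8.4}$$

*where $\mathcal U$ ranges over the neighbourhoods of $\theta$. No sequence of estimators gives a smaller value.*

*Proof.* Fix $\ell$, and let $\Sigma$ be the covariance matrix of $(\iota_0,\dots,\iota_\ell)$. Set aside $k=\lfloor N^{1/3}\rfloor$ batches of $k$ copies each, and compute $(\hat p_0,Z_1,\dots,Z_\ell)$ on every batch. Let $\hat\Sigma$ be $k$ times the sample covariance matrix of these vectors. By Lemma 7.3 and the law of large numbers, $\mathrm E\|\hat\Sigma-\Sigma\|\to0$ uniformly on $\Theta$.

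Let $\hat\beta$ be the minimizer of least norm in the definition of $V_\ell$, with $\hat\Sigma$ in place of $\Sigma$. On the remaining $N-k^2$ copies, compute

$$\hat p_{N,\ell}=\hat p_0-\sum_{j\le\ell}\hat\beta_jZ_j .$$

Condition on the batches and apply Lemma 7.3. Since $|\hat\beta|\le\ell$, uniformly on $\Theta$,

$$N\,\mathrm E(\hat p_{N,\ell}-p)^2\le V_\ell+2(1+\ell^2)\,\mathrm E\|\hat\Sigma-\Sigma\|+o(1)=V_\ell+o(1).$$

By this uniformity, there is a sequence $\ell_N\to\infty$, independent of $\theta$, such that $\hat p_N=\hat p_{N,\ell_N}$ satisfies

$$N\,\mathrm E(\hat p_N-p)^2\le V_{\ell_N}+o(1)$$

uniformly on $\Theta$. For small $N$, put $\hat p_N=0$. The first assertion follows because $V_\ell\le\operatorname{var}\iota_0\le C$.

For any fixed $\ell$, the upper limit in (8.4) is at most $\sup_{\mathcal U}V_\ell$. Shrink $\mathcal U$, let $\ell\to\infty$ and apply Lemma 8.1. This bounds the left side of (8.4) by $D^*(\theta)$. Theorem 4.1 gives the reverse inequality for every sequence of estimators. □

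**Remark 8.1.** The estimator uses positions and weights at finitely many times. It solves triangular linear systems and a least squares problem, and it neither restarts trajectories nor estimates the coefficients. The result is asymptotic. We have not optimized $m$, $\delta$ or $\ell_N$, and we make no claim about moderate sample sizes.

**Remark 8.2.** The MSS estimator needs each trajectory only as far as $t^*$, so it simulates half as much time per pair. At equal simulated time, $D(t^*)$ should be compared with $2D^*$. The examples of Section 5 show that the gain remains unbounded.
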